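\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{mathtools}

\newcommand{\proj}{\mathrm{proj}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Convergence of stochastic projected gradient method under H\"older condition via a pathwise inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Otsuki and Yagishita for the mini-batch stochastic projected gradient method with H\"older continuous gradient.
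The theorem, with all of its constants, is obtained as the expectation of one deterministic inequality that holds for arbitrary search directions.
The proof needs no comparison with an exact gradient step, no nonexpansiveness of the projection, and no martingale cancellation.
It also halves both noise terms and allows biased gradients.
\end{abstract}

\section{Introduction}\label{sec:intro}
An insurer who fixes a portfolio and a retention level so as to minimize the ruin probability has to solve a constrained nonconvex problem whose gradient can only be simulated.
With this application in mind, \citet{otsuki2024} studied the iteration
\begin{align}\label{eq:spg}
    x_{k+1}=\proj_{\X}(x_k-\gamma_kG_k),
\end{align}
where $\X$ is closed and convex, $G_k$ is a mini-batch estimate of $\nabla f(x_k)$, and $\nabla f$ is H\"older continuous.
Their main convergence theorem \citep[Theorem 4.1]{otsuki2024} bounds the expected violation of the first-order optimality condition.
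Its constants are explicit, and the stepsizes need not be small.

There are two established ways to handle the error in $G_k$.
The first compares \eqref{eq:spg} with the step that the exact gradient would have produced.
\citet{ghadimi2016} used this comparison for Lipschitz gradients.
They split the effect of the error into a martingale difference and a remainder, and bounded the remainder by the nonexpansiveness of the projection.
\citet{otsuki2024} carried this argument over to H\"older gradients to bound the projected gradient mapping, and then converted that bound into one for the optimality measure.
We know of no other proof of their theorem.

The second way estimates the error along each sample path.
\citet{xu2019} combined Young's inequality with the polarization identity to bound the distance from zero to the subdifferential.
\citet{li2021} used polarization in their descent lemma for unconstrained problems, and \citet{gao2024} used Young's inequality for momentum directions.
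The convergence results of these three papers require a Lipschitz gradient and stepsizes at most the reciprocal of the Lipschitz constant.
For deterministic inexact oracles that cover H\"older gradients, see \citep{dvurechensky2017,nabou2024}.

In this paper, we show that the second way yields the whole theorem of Otsuki and Yagishita once the right quantity is estimated.
Their intermediate bound on the projected gradient mapping is false along sample paths.
We estimate instead the \emph{mean of two lengths}, that of the projected gradient mapping and that of the optimality residual.
These two vectors differ exactly by the gradient error, and their inner product is at most the linearized decrease of $f$ divided by the stepsize.
Polarization therefore bounds the mean in one line.
The use of polarization is borrowed from \citep{xu2019,li2021}; the weights $\sqrt{\gamma_k}$ and the affine majorant of the H\"older modulus are kept from \citep{otsuki2024}.

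Our results can be summarized in three points.
\begin{itemize}
    \item We prove \citep[Theorem 4.1]{otsuki2024} with its original constants from a single deterministic lemma.
    The projection enters only through its optimality condition, tested at the previous iterate.
    The auxiliary exact step, nonexpansiveness, and the martingale term all disappear.

    \item The same proof halves both noise terms and uses only two second moments of $G_k$.
    Hence the directions may be biased and may depend on one another.

    \item As a supplement, we treat the H\"older continuity of the gradient of the ruin probability, which connects the theorem to insurance.
    The hypothesis imposed for this purpose in \citep[Section 3]{otsuki2024} cannot be satisfied as written.
    Under a replacement that holds for gamma claims with shape greater than $2$, a few lines give the exponent $1/2$.
\end{itemize}

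After the preliminaries below, Section \ref{sec:model} states the problem and the assumptions.
Section \ref{sec:sgd} contains the complete proof of the theorem and the resulting rate.
Section \ref{sec:ruin}, on which that proof does not depend, concerns the ruin probability, and Section \ref{sec:conclusion} closes the paper.

\subsection{Notation and Preliminaries}\label{sec:notation}
We write $\ip{\cdot}{\cdot}$, $\|\cdot\|$, and $\dist$ for the Euclidean inner product, norm, and distance on $\R^d$.
Let $\X\subset\R^d$ be nonempty, closed, and convex, and let $\delta_\X$ equal $0$ on $\X$ and $+\infty$ elsewhere.
Its subdifferential at $x\in\X$ is the normal cone
\begin{align*}
    \partial\delta_\X(x)=\{n\in\R^d \mid \ip{n}{y-x}\le0\ \text{for all } y\in\X\}.
\end{align*}
The point $\proj_\X(z)$ minimizes $\|z-\cdot\|^2$ over $\X$, and its first-order optimality condition reads
\begin{align}\label{eq:normal}
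    z-\proj_\X(z)\in\partial\delta_\X(\proj_\X(z)).
\end{align}
The symbols $\sum_k$ and $\min_k$ always refer to $k=0,\ldots,N-1$.

\section{Formulation of constrained optimization problem}\label{sec:model}
The setting is that of \citep[Section 4]{otsuki2024}.
We minimize over $\X$ a function $f:\R^d\to\R$ that is differentiable on $\X$.
With $h\coloneqq f+\delta_\X$, the optimality measure at $x\in\X$ is
\begin{align*}
    \dist(0,\partial h(x)),\qquad\text{where}\quad \partial h(x)\coloneqq\nabla f(x)+\partial\delta_\X(x).
\end{align*}

\begin{assumption}\label{as:holder}
There are $f^*\in\R$, $L>0$, and $\nu\in(0,1]$ such that $f(x)\ge f^*$ and $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|^\nu$ for all $x,y\in\X$.
\end{assumption}

Integrating $\ip{\nabla f(x+t(y-x))-\nabla f(x)}{y-x}\le Lt^\nu\|y-x\|^{1+\nu}$ over $t\in[0,1]$ gives the usual descent inequality
\begin{align}\label{eq:descent}
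    \ip{\nabla f(x)}{x-y}\le f(x)-f(y)+\frac{L}{1+\nu}\|x-y\|^{1+\nu},\qquad x,y\in\X.
\end{align}

Fix $x_0\in\X$, stepsizes $\gamma_k>0$, and integer batch sizes $m_k\ge1$, and put $\Delta\coloneqq f(x_0)-f^*\ge0$.
The mini-batch stochastic projected gradient method is \eqref{eq:spg} with
\begin{align}\label{eq:batch}
    G_k=\frac1{m_k}\sum_{i=1}^{m_k}G(x_k,\xi_{k,i}).
\end{align}
Here $\xi_{k,1},\ldots,\xi_{k,m_k}$ are i.i.d.\ and independent of the $\sigma$-field $\mathcal{F}_k$ generated by $x_0,\ldots,x_k$.

\begin{assumption}\label{as:oracle}
There is $\sigma>0$ such that, for all $k$ and $i$,
\begin{align*}
    \E[G(x_k,\xi_{k,i})\mid\mathcal{F}_k]=\nabla f(x_k),\qquad \E[\|G(x_k,\xi_{k,i})\|^2\mid\mathcal{F}_k]\le\sigma^2.
\end{align*}
\end{assumption}

\section{Pathwise analysis under H\"older condition}\label{sec:sgd}
We begin with the deterministic inequality.
It covers all exponents $\nu\in(0,1]$ at once.

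\begin{lemma}\label{lem:path}
Let Assumption \ref{as:holder} hold, and let $\{x_k\}$ follow \eqref{eq:spg} with arbitrary vectors $G_k\in\R^d$.
Let $\kappa\ge0$ and $\rho_k\ge0$ satisfy
\begin{align}\label{eq:affine}
    L(\gamma_kt)^\nu\le\kappa t+\rho_k\qquad\text{for all } t\ge0 \text{ and all } k.
\end{align}
For $N\ge1$, put
\begin{align*}
    e_k\coloneqq\|\nabla f(x_k)-G_k\|,\qquad
    B\coloneqq\Delta+\frac12\sum_k\gamma_ke_k^2+\frac{L}{1+\nu}\sum_k(\gamma_k\|G_k\|)^{1+\nu}.
\end{align*}
Then
\begin{align}\label{eq:path}
    \sum_k\sqrt{\gamma_k}\,\dist(0,\partial h(x_{k+1}))\le(1+\kappa)\sqrt{NB}+\sum_k\sqrt{\gamma_k}\left(\rho_k+\frac{e_k}{2}\right).
\end{align}
\end{lemma}

\begin{proof}
Define the projected gradient mapping, the residual, and the H\"older term by
\begin{align*}
    g_k\coloneqq\frac{x_k-x_{k+1}}{\gamma_k},\qquad v_k\coloneqq\nabla f(x_k)+g_k-G_k,\qquad \tau_k\coloneqq L(\gamma_k\|g_k\|)^\nu.
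\end{align*}
By \eqref{eq:normal}, $g_k-G_k\in\partial\delta_\X(x_{k+1})$, so that
\begin{align}\label{eq:residual}
    \dist(0,\partial h(x_{k+1}))\le\|\nabla f(x_{k+1})+g_k-G_k\|\le\|v_k\|+\tau_k.
\end{align}
Testing this normal vector at $x_k\in\X$ gives $\ip{g_k-G_k}{g_k}\le0$.
Hence $\ip{v_k}{g_k}\le\ip{\nabla f(x_k)}{g_k}$ and $\|g_k\|\le\|G_k\|$.

Let $a_k\coloneqq(\|v_k\|+\|g_k\|)/2$ and $s_k\coloneqq\sqrt{\tau_k\|g_k\|/(1+\nu)}$.
Since $\|v_k-g_k\|=e_k$, polarization and \eqref{eq:descent} yield
\begin{align}\label{eq:key}
    a_k^2\le\frac{\|v_k\|^2+\|g_k\|^2}{2}=\ip{v_k}{g_k}+\frac{e_k^2}{2}
    \le\frac{f(x_k)-f(x_{k+1})}{\gamma_k}+s_k^2+\frac{e_k^2}{2}.
\end{align}
We have $\gamma_ks_k^2\le\frac{L}{1+\nu}(\gamma_k\|G_k\|)^{1+\nu}$.
Thus $\sum_k\gamma_ks_k^2\le B$, and telescoping \eqref{eq:key} gives $\sum_k\gamma_ka_k^2\le B$.
By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:sums}
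    \sum_k\sqrt{\gamma_k}\,a_k\le\sqrt{NB},\qquad \sum_k\sqrt{\gamma_k}\,s_k\le\sqrt{NB}.
\end{align}

By the triangle inequality, $\|v_k\|=a_k+\theta_k$ and $\|g_k\|=a_k-\theta_k$ with $|\theta_k|\le e_k/2$.
If $\kappa\le2$, then \eqref{eq:affine} gives
\begin{align*}
    \|v_k\|+\tau_k\le(1+\kappa)a_k+(1-\kappa)\theta_k+\rho_k\le a_k+\kappa a_k+\rho_k+\frac{e_k}{2}.
\end{align*}
If $\kappa>2$, then \eqref{eq:affine} gives $\tau_k-\rho_k\le\min\{\tau_k,\kappa\|g_k\|\}\le\sqrt{\kappa\tau_k\|g_k\|}\le\kappa s_k$, because $1+\nu\le\kappa$. In this case
\begin{align*}
    \|v_k\|+\tau_k\le a_k+\kappa s_k+\rho_k+\frac{e_k}{2}.
\end{align*}
In either case, multiply by $\sqrt{\gamma_k}$, sum over $k$, and apply \eqref{eq:residual} and \eqref{eq:sums}.
\end{proof}

Taking expectations now gives the theorem of Otsuki and Yagishita.

\begin{theorem}[{\citep[Theorem 4.1]{otsuki2024}}]\label{thm:main}
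Let Assumptions \ref{as:holder} and \ref{as:oracle} hold, and let $\{x_k\}$ follow \eqref{eq:spg} and \eqref{eq:batch}.
For $N\ge1$, put
\begin{align*}
    \Gamma_N\coloneqq\Delta+\sigma^2\sum_k\frac{\gamma_k}{m_k}+\frac{L\sigma^{1+\nu}}{1+\nu}\sum_k\gamma_k^{1+\nu}.
\end{align*}
\begin{enumerate}[(a)]
    \item If $\nu\in(0,1)$, then
    \begin{align*}
        \min_k\E[\dist(0,\partial h(x_{k+1}))]\le
        \frac{(1+L\nu)\sqrt{N\Gamma_N}+L(1-\nu)\sum_k\gamma_k^{\frac{1+\nu}{2(1-\nu)}}+\sigma\sum_k\sqrt{\gamma_k/m_k}}{\sum_k\sqrt{\gamma_k}}.
    \end{align*}
    \item If $\nu=1$ and $\gamma_k\le\bar\gamma$ for all $k$, then
    \begin{align*}
        \min_k\E[\dist(0,\partial h(x_{k+1}))]\le
        \frac{(1+L\bar\gamma)\sqrt{N\Gamma_N}+\sigma\sum_k\sqrt{\gamma_k/m_k}}{\sum_k\sqrt{\gamma_k}}.
    \end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), condition \eqref{eq:affine} holds with $\kappa=L\nu$ and $\rho_k=L(1-\nu)\gamma_k^{\nu/(1-\nu)}$, by the weighted arithmetic--geometric mean inequality for $t$ and $\gamma_k^{\nu/(1-\nu)}$.
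In case (b), it holds with $\kappa=L\bar\gamma$ and $\rho_k=0$.

Given $\mathcal{F}_k$, the vector $G_k$ is an average of $m_k$ independent vectors with mean $\nabla f(x_k)$ and second moment at most $\sigma^2$.
Additivity of variances and convexity of $\|\cdot\|^2$ give, respectively,
\begin{align}\label{eq:moments}
    \E[e_k^2]\le\frac{\sigma^2}{m_k},\qquad \E[\|G_k\|^2]\le\sigma^2.
\end{align}
By Jensen's inequality, $\E[e_k]\le\sigma/\sqrt{m_k}$, $\E[\|G_k\|^{1+\nu}]\le\sigma^{1+\nu}$, and $\E[\sqrt B]\le\sqrt{\E[B]}\le\sqrt{\Gamma_N}$.
Take the expectation of \eqref{eq:path} and divide by $\sum_k\sqrt{\gamma_k}$.
Both claims follow, since a minimum is at most a weighted average.
\end{proof}

The proof gives more than the statement.
If the factors $1/2$ in Lemma \ref{lem:path} are kept, the terms $\sigma^2\sum_k\gamma_k/m_k$ and $\sigma\sum_k\sqrt{\gamma_k/m_k}$ are both halved.
Moreover, the conclusion holds for any random directions satisfying \eqref{eq:moments}, biased or not.

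The original route does not extend to such directions.
It passes through the estimate $\sum_k\gamma_k\E[\|g_k\|^2]\le\Gamma_N$ of \citep[Lemma 4.3]{otsuki2024}.
Take $\X=[0,3]$, $f(x)=2x$, $f^*=0$, $N=\gamma_0=1$, and $x_0=G_0=3$, so that \eqref{eq:moments} holds with $\sigma=3$ and $m_0=9$.
Every $L>0$ is admissible, and $\Gamma_1\to7$ as $L\to0$, whereas $\|g_0\|^2=9$.
The mean length does satisfy the estimate, since $a_0^2=25/4$.

For completeness, we also derive the rate and the complexity.

\begin{corollary}[{\citep[Corollary 4.1]{otsuki2024}}]\label{cor:rate}
In Theorem \ref{thm:main}, take $\gamma_k=\tilde\gamma(1+k)^{-\frac1{1+\nu}}$ and $m_k=\lceil\tilde m(1+k)^{\frac\nu{1+\nu}}\rceil$ with $\tilde\gamma,\tilde m>0$.
Then, as $N\to\infty$,
\begin{align*}
    \min_k\E[\dist(0,\partial h(x_{k+1}))]=\mathcal{O}\left(N^{-\frac{\nu}{2(1+\nu)}}\sqrt{\log N}\right).
\end{align*}
For each $\delta\in(0,\frac\nu{1+\nu})$, the left-hand side is at most $\varepsilon$ after $\mathcal{O}\bigl(\varepsilon^{-\frac{4\nu+2}{\nu-\delta(1+\nu)}}\bigr)$ stochastic gradient calls.
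\end{corollary}

\begin{proof}
The quantities $\gamma_k/m_k$, $\gamma_k^{1+\nu}$, and, when $\nu<1$, $\gamma_k^{(1+\nu)/(1-\nu)}$ are all $\mathcal{O}(1/(1+k))$.
Hence the numerators in Theorem \ref{thm:main}, with $\bar\gamma=\tilde\gamma$, are $\mathcal{O}(\sqrt{N\log N})$.
The denominator is at least $N\sqrt{\gamma_{N-1}}=\sqrt{\tilde\gamma}\,N^{1-\frac1{2(1+\nu)}}$, which gives the rate.
As $\log N=\mathcal{O}(N^\delta)$, accuracy $\varepsilon$ is reached for some $N=\mathcal{O}\bigl(\varepsilon^{-\frac{2(1+\nu)}{\nu-\delta(1+\nu)}}\bigr)$.
The number of calls is at most $Nm_{N-1}=\mathcal{O}\bigl(N^{\frac{1+2\nu}{1+\nu}}\bigr)$.
\end{proof}

\section{H\"older continuity of gradient of ruin probability}\label{sec:ruin}
We turn to the insurance model of \citep[Section 2]{otsuki2024}.
Claims arrive at the jump times $T_i$ of a Poisson process $\{N_t\}$ with intensity $\lambda$.
Their sizes $X_i>0$ are i.i.d.\ and independent of $\{N_t\}$, and $r\ne0$ is the inflation rate.
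The vector $S$ of the $m$ asset prices at time $T$ is positive and independent of the claims.
A strategy $x=(p,b)$ belongs to the product $\mathcal{C}$ of the unit simplex in $\R^m$ and $[\underline b,1]$.
For an initial surplus $u>0$ and premium rates $c_2>c_1>0$, the terminal surplus is $b(Y(x)-Z)$, where
\begin{align*}
    Y(x)\coloneqq c_2T+\frac{u\ip{p}{S}+(c_1-c_2)T}{b},\qquad Z\coloneqq\sum_{i=1}^{N_T}e^{rT_i}X_i.
\end{align*}
It is assumed that $\underline b\ge1-c_1/c_2$, so $Y>0$ on $\mathcal{C}$.
With $A\coloneqq\{N_T\ge1\}$, the ruin probability on $\mathcal{C}$ is therefore
\begin{align*}
    F(x)\coloneqq\mathbb{P}(A\cap\{Z>Y(x)\}),
\end{align*}
and this formula defines $F$ whenever $b>0$.

The gradient formula and the H\"older continuity in \citep[Theorems 3.1 and 3.2]{otsuki2024} assume a weight $w\in C^1([0,T])$ with $w(0)=w(T)=0$ and $w^{-1}\in L^4(0,T)$.
No such weight exists, because $|w(t)|\le t\max|w'|$.
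As stated, those two theorems thus hold vacuously.
If $w$ is only required to be differentiable on $(0,T)$, like the weight used in \citep[Section 5]{otsuki2024}, they fail.
Indeed, let $m=1$, $X_i\equiv S\equiv1$, $T=r=c_1=1$, $c_2=2$, $u=1/4$, and $\underline b=1/2$.
All of their moment conditions hold, and $Y=2-3/(4b)\in[1/2,5/4]$.
Two or more claims always cause ruin, and a single claim does so exactly when $T_1>\log Y$.
Hence
\begin{align*}
    F=1-e^{-\lambda}-\lambda e^{-\lambda}\max\{\log Y,0\},
\end{align*}
which is not differentiable at $b=3/4$.

The role of $w$ in \citep{otsuki2024} is to supply, through \citep{privault2004}, an integration by parts formula with a square-integrable weight.
We assume such a formula directly, in the form familiar from Malliavin calculus \citep[Section 2.1]{nualart2006}.

\begin{assumption}\label{as:weight}
We have $\E[\|S\|^2]<\infty$, and there is a square-integrable function $H$ of the claim times and sizes, vanishing outside $A$, such that $\varphi(y)\coloneqq\E[H\bm{1}_{\{Z>y\}}]$ is a density of the measure $\mathbb{P}(A\cap\{Z\in\cdot\})$ on $\R$.
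\end{assumption}

Such an $H$ exists when $X_1$ has a gamma density $\pi(t)\propto t^{\alpha-1}e^{-\beta t}\bm{1}_{\{t>0\}}$ with $\alpha>2$, as in every experiment of \citep{otsuki2024}.
To see this, we integrate by parts in a claim size, a technique developed by \citet{bally2007}.
Put $H\coloneqq-\bm{1}_Ae^{-rT_1}\pi'(X_1)/\pi(X_1)$, which is square integrable because $\E[X_1^{-2}]<\infty$.
Condition on $\{N_t\}$ and $X_2,X_3,\ldots$, and on $A$ write $Z=e^{rT_1}X_1+Z'$ and $t=e^{-rT_1}(y-Z')$.
The conditional mean of $H\bm{1}_{\{Z>y\}}$ is then $-e^{-rT_1}\int_t^\infty\pi'=e^{-rT_1}\pi(t)$, which is the conditional density of $Z$ at $y$.

The strategy affects only the threshold $Y(x)$, so it is enough to study the function $\varphi$ of one variable.

\begin{proposition}\label{prop:ruin}
Let Assumption \ref{as:weight} hold.
Then $-H\bm{1}_{\{Z>Y(x)\}}\nabla Y(x)$ is an unbiased estimator of $\nabla F(x)$ whose second moment is bounded on $\mathcal{C}$, and $\nabla F$ is $\frac12$-H\"older continuous on $\mathcal{C}$.
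\end{proposition}

\begin{proof}
Let $M\coloneqq\E[H^2]^{1/2}$.
By the Cauchy--Schwarz inequality, $|\varphi|\le M$ and, for $y<y'$,
\begin{align*}
    |\varphi(y)-\varphi(y')|\le M\,\mathbb{P}(A\cap\{y<Z\le y'\})^{1/2}\le M^{3/2}|y-y'|^{1/2}.
\end{align*}
On a compact convex neighborhood of $\mathcal{C}$ in $\{b>0\}$, the first two derivatives of $Y$ are bounded in norm by $K\coloneqq C(1+\|S\|)$ for some constant $C$.
By independence, $F(x)=\E\bigl[\int_{Y(x)}^\infty\varphi\bigr]$, and dominated convergence gives
\begin{align*}
    \nabla F(x)=-\E[\varphi(Y(x))\nabla Y(x)]=-\E[H\bm{1}_{\{Z>Y(x)\}}\nabla Y(x)].
\end{align*}
The second moment of the estimator is at most $M^2\E[K^2]$, again by independence.
The first expression for $\nabla F$ shows that, for $x,x'\in\mathcal{C}$,
\begin{align*}
    \|\nabla F(x)-\nabla F(x')\|\le M\E[K]\,\|x-x'\|+M^{3/2}\E[K^{3/2}]\,\|x-x'\|^{1/2}.
\end{align*}
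The last claim follows because $\mathcal{C}$ is bounded.
\end{proof}

With this estimator, Theorem \ref{thm:main} and Corollary \ref{cor:rate} apply to $F$ with $\nu=1/2$.
This exceeds the exponent $\frac{q}{2(1+q)}$ stated in \citep[Theorem 3.2]{otsuki2024} for claims and prices with $q$ finite moments.

\section{Concluding Remarks}\label{sec:conclusion}
The convergence theorem of Otsuki and Yagishita is the expectation of a deterministic inequality.
The essential step is \eqref{eq:key}, which bounds the mean length of the projected gradient mapping and the residual.
Probability enters only through the two moments \eqref{eq:moments}.
This may be useful for the probability of ruin at any time before $T$, where simulation on a time grid generally produces biased gradients.
It remains to establish H\"older continuity of the gradient and the bounds \eqref{eq:moments} for that objective.

\end{document}
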